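\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb E}
\newcommand{\ha}{\hat\alpha}
\newcommand{\hb}{\hat\beta}
\newcommand{\one}{\mathbf 1}
\newcommand{\D}{\mathcal D}
\newcommand{\ce}{\mathrm{ce}}
\allowdisplaybreaks

\begin{document}

\title{Harmonic and Arithmetic Forecast Bounds\\ for Optimal Limit-Order Quotes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper proves a quantitative certainty-equivalence principle for limit-order quoting with stochastic signals. We study liquidation, and market making without inventory limits. Fill intensities are exponential, quotes are unconstrained, and the criterion is expected wealth net of quadratic inventory penalties. The price signal and the order flow are arbitrary exogenous processes satisfying moment conditions. We show that, at every time and inventory level, the optimal quote lies between two explicit quotes: those of the deterministic model with harmonic-mean and with arithmetic-mean forecasts. For liquidation we prove this when the normalized terminal penalty is at least $\log2$. For smaller positive penalties it holds with power means whose order depends on that penalty alone. If the normalized forecast errors are sub-Gaussian with variance parameter $v$, the quote built from the mean forecast is therefore within $O(v)$ of the optimum and loses $O(v^2)$ per fill as $v\to0$. The constants do not depend on inventory, horizon, liquidity or running penalty. Freezing the current signal, in contrast, can lose an unbounded amount on a single unit. The harmonic and arithmetic bounds are sharp and come from a Lee--Yang property of the linear quoting system. We also bound the optimal liquidation quote under CARA utility with an Ornstein--Uhlenbeck signal.
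\end{abstract}

\noindent{\bf Keywords:} Optimal execution; market making; stochastic signals; stochastic liquidity; certainty equivalence; Lee--Yang property; Wiener bounds.

\section{Introduction}

A trader who posts limit orders usually has a view on where the price is going, and revises that view continually. When the control is a trading rate and costs are quadratic, it is known how to use such a view. One solves the deterministic problem with the conditional mean of the future price, and the result is exactly optimal. This is the certainty-equivalence principle of Simon \cite{Simon}, and it underlies the signal-adaptive strategies of Cartea and Jaimungal \cite{CJ} and Lehalle and Neuman \cite{LN}. When the control is a quote, it acts through a fill intensity, and the problem is no longer linear-quadratic. This paper asks what remains of the principle in that setting.

With deterministic coefficients, quoting problems of Avellaneda--Stoikov type \cite{AS} are well understood. Gu\'eant et al.\ \cite{GLF12,GLF13} showed that exponential fill intensities turn the Hamilton--Jacobi--Bellman (HJB) equation into a linear system for a function $w(t,q)$, and that the optimal quote is read from the ratio $w(t,q)/w(t,q-1)$; see also Cartea et al.\ \cite{CJP}. Our starting point is the work of Yu \cite{Yu}, who solves the liquidation problem with a signal-dependent drift under four criteria and proposes to insert the current signal into the resulting formula. As \cite{Yu} points out, this substitution has no dynamic-programming justification when the signal is random. The generator of the signal destroys the linear structure, and the distance between a plug-in quote and the optimal one is left open.

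Random coefficients have mostly been treated by expansion or by abstract characterization. Cartea et al.\ \cite{CJR} expand the value function in a model with short-term alpha. Fodra and Labadie \cite{FL} solve a Markovian model without inventory penalty and expand to first order in the penalty. Bergault et al.\ \cite{BEGV} approximate the Hamiltonian by a quadratic, and Barzykin et al.\ \cite{BBGL} expand in the size of informational risk. Barucci et al.\ \cite{BMS} use viscosity solutions when a mean-reverting factor drives both prices and order flow. Guo et al.\ \cite{GJN} treat non-Markovian continuous flows by forward-backward equations. In general smooth control problems, certainty-equivalent control is suboptimal at fourth order in the noise; see Messerer et al.\ \cite{MBLD} and the small-noise expansions of Fleming \cite{Fleming}. Those results concern a fixed problem as the noise vanishes. They give no control over large orders, long horizons or signals of a given size.

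Our main result is an inequality that holds for signals of any size. We consider liquidation and market making without inventory limits, with quadratic penalties and the moment conditions of Assumption~\ref{ass}. The future enters the linear system through a family $z$ of positive weights, which combine the exponential of the price with the order-flow rates. Write $\delta(z)$ for the deterministic ask quote. Theorem~\ref{thm:main} states that the optimal ask quote satisfies
\[
 \delta\bigl(1/\E_t[1/z]\bigr)\ \le\ \delta^*\ \le\ \delta\bigl(\E_t[z]\bigr)
\]
at all times and inventory levels, with the reverse order for the bid depth. No Markov property is required. In the liquidation problem we assume here that the terminal penalty satisfies $\kappa\alpha/b\ge\log2$, as it does in all the experiments of \cite{Yu}. Some such condition is necessary. For every smaller $\alpha>0$ we prove the inequality with power means of orders $\pm p$, where $p$ depends only on $\kappa\alpha/b$. We are not aware of earlier bounds of this kind.

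The geometric mean lies between the two forecasts, and it gives the quote built from the expected price path. When $p=1$ and the forecast errors of $\log z$ are sub-Gaussian with parameter $v$, this quote is within $v/(2\kappa)$ of the optimum. It loses at most
\[
 \frac b\kappa\Bigl(e^{v/2}-1-\frac v2\Bigr)\approx\frac b\kappa\,\frac{v^2}{8}
\]
per fill. Both constants are sharp as $v\to0$. It is essential to insert the forecast and not the current signal: for a two-state signal, however weak, the frozen-signal rule loses at least $(b/\kappa)\log T-O(1)$ on a single unit.

The proof rests on the concavity of the ratio $w(t,q)/w(t,q-1)$ in the weights $z$. We obtain it by making the weights complex and showing that the quoting dynamics preserve a zero-free half-plane. The tools are classical. They come from the theory of Lee and Yang \cite{LY} and of stability-preserving operators \cite{BB}. The concavity is of the type found by Marcus and Lopes \cite{ML} for ratios of elementary symmetric polynomials. The passage from a half-plane property to harmonic and arithmetic bounds follows the analytic approach to Wiener's bounds for composite materials \cite{Bergman,Milton}. What is new is that the quoting system has this structure, and that it yields bounds for the adapted control problem.

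Section~\ref{sec:model} sets up the model and Section~\ref{sec:main} states the bounds. Section~\ref{sec:concave} proves the concavity, and Section~\ref{sec:verif} completes the proof of the main theorem. Section~\ref{sec:sharp} treats sharpness and the frozen-signal rule, and Section~\ref{sec:cara} treats exponential utility. Two longer arguments are in the appendix.

\section{The model and control problems}\label{sec:model}

Fix $T>0$. Market information is a filtration $(\mathcal G_t)_{0\le t\le T}$ satisfying the usual conditions, and $\E_t=\E[\,\cdot\mid\mathcal G_t]$. The reference price $M$ and the positive order-flow rates $\lambda^+,\lambda^-$ are c\`adl\`ag and adapted. They are not affected by the trader and may depend on each other in any way.

The trader posts an ask at depth $\delta^+_t$ and a bid at depth $\delta^-_t$. Sales $N^+$ and purchases $N^-$ arrive with intensities $\lambda^\pm_{t-}e^{-\kappa\delta^\pm_t}$. They are constructed by thinning two independent Poisson random measures on $[0,T]\times\mathbb R_+$, which are independent of $\mathcal G_T$. With the execution-price convention of \cite{Yu}, inventory and cash are
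\[
 Q_t=Q_0-N^+_t+N^-_t,\qquad
 \dd X_t=(M_t-a+b\delta^+_t)\dd N^+_t-(M_t+a-b\delta^-_t)\dd N^-_t,\qquad X_0=0.
\]
We write $N=N^++N^-$. The trader maximizes
\begin{equation}\label{eq:J}
 \mathcal J(\delta)=\E\Bigl[X_T+Q_T(M_T-\alpha Q_T)-\beta\int_0^TQ_t^2\dd t\Bigr]
\end{equation}
in one of the following two settings.

\begin{description}
\item[Problem L: liquidation.] Here $Q_0\in\mathbb N$, no bid is posted, and sales stop when $Q$ reaches zero. These are Cases I and II of \cite{Yu} with $I(q)=\alpha q$ and $J(q)=\beta q^2$.
\item[Problem M: market making.] Here $Q_0\in\mathbb Z$, both quotes are always posted, and the inventory ranges over $\mathbb Z$.
\end{description}
Formulas are written for Problem M. In Problem L, all bid-side terms are omitted.

\begin{ass}\label{ass}
The following conditions are in force throughout.
\begin{enumerate}[label=(A\arabic*)]
\item The constants satisfy $\kappa,b,\alpha>0$ and $a,\beta\ge0$. We set
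\[
 \theta=\kappa/b,\qquad \ha=\theta\alpha,\qquad\hb=\theta\beta .
\]
\item We have $\theta M=L+\xi$, where $L$ is a square-integrable c\`adl\`ag martingale, and the random variable $\sup_t\bigl(|\xi_t|+|\log\lambda^+_t|+|\log\lambda^-_t|\bigr)$ has all exponential moments.
\item Admissible quotes are real-valued and predictable in the filtration generated by $(\mathcal G_t)$ and the Poisson measures. The variables $\sup_t|\delta^\pm_t|$ and $N_T$ have all moments.
\end{enumerate}
\end{ass}

\begin{remark}[Choice of the decomposition]
If $\dd M_t=g(s_t)\dd t+\sigma_t\dd W_t$ with bounded coefficients, as in \cite{Yu}, one may take $\xi_t=\theta\int_0^tg(s_u)\dd u$. The decomposition is not unique, and our results hold for every choice. For a mean-reverting signal it is better to let $L/\theta$ be the long-run expected price, so that $\xi$ is stationary; see Remark~\ref{rem:OU}.
\end{remark}

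\section{Explicit bounds on the optimal quotes}\label{sec:main}

\subsection{Plug-in quotes}

With $c_0=e^{-1-\theta a}$, define the weights
\begin{equation}\label{eq:z}
 z^+_t=c_0\lambda^+_te^{\xi_t},\qquad z^-_t=\frac{e^{\xi_t}}{c_0\lambda^-_t},\qquad z^\circ=e^{\xi_T}.
\end{equation}
We regard $z=(z^+,z^-,z^\circ)$ as a function on a measure space $S$, consisting of two copies of $[0,T]$ and one point of unit mass. Operations on $z$ are coordinatewise. Let $\mathcal C$ be the cone of measurable functions on $S$ that are bounded above and bounded below by a positive constant.

For a deterministic $z\in\mathcal C$, let $w(t,q;z)$ solve the linear system
\begin{equation}\label{eq:w}
\begin{cases}
 \partial_tw(t,q)-\hb q^2w(t,q)+z^+_t\,w(t,q-1)+w(t,q+1)/z^-_t=0,\\[0.3em]
 w(T,q)=e^{-\ha q^2}(z^\circ)^q.
\end{cases}
\end{equation}
In Problem M we take the mild solution in $\ell^1(\mathbb Z)$. In Problem L the system is imposed for $q\ge0$, with $w=0$ for $q<0$. It is then the triangular system of \cite{Yu} with the drift absorbed into the weights, and it is solved by $q$ successive integrations. For example, when $\beta=0$,
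\begin{equation}\label{eq:wexplicit}
 w(t,q;z)=\sum_{i=0}^q\frac{e^{-\ha(q-i)^2}(z^\circ)^{q-i}}{i!}\Bigl(\int_t^Tz^+_u\dd u\Bigr)^i .
\end{equation}
The \emph{continuation ratio} is
\[
 \rho_q(t;z)=\frac{w(t,q;z)}{w(t,q-1;z)},
\]
where $q\ge1$ in Problem L and $q\in\mathbb Z$ in Problem M.

A family $R=(R_q)$ of c\`adl\`ag adapted processes, with the same range of $q$, defines feedback quotes
\begin{equation}\label{eq:quotes}
 \delta^+[R](t,q)=\frac ab+\frac{1+R_q(t)-\xi_t}{\kappa},\qquad
 \delta^-[R](t,q)=\frac ab+\frac{1-R_{q+1}(t)+\xi_t}{\kappa}.
\end{equation}
As controls, they are evaluated at $(t-,Q_{t-})$. Now return to the random weights \eqref{eq:z}. Their \emph{forecast of order $r$}, and the corresponding plug-in family, are
\[
 Z^{(r)}_t=\bigl(\E_t[z^r]\bigr)^{1/r}\ \ (r\ne0),\qquad Z^{(0)}_t=\exp\E_t[\log z],\qquad
 R^{(r)}_q(t)=\log\rho_q\bigl(t;Z^{(r)}_t\bigr).
\]
The conditional expectations are taken as c\`adl\`ag martingales with values in $L^2(S)$. The orders $-1$, $0$ and $1$ give the harmonic, geometric and arithmetic forecasts.

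We call $\delta^{\ce}=\delta[R^{(0)}]$ the \emph{certainty-equivalent quote}. Since $\rho_q$ is homogeneous of degree one, it depends on the price only through the forecast curve $u\mapsto\E_t[M_u]-M_t$, $u\ge t$.

\subsection{The main theorem}

For the rest of the paper, set $\psi(x)=e^x-1-x$ and
\begin{equation}\label{eq:p}
 p=\begin{cases}
 1&\text{in Problem M, and in Problem L with }\ha\ge\log2,\\[0.2em]
 1+8\bar\ell^{\,3/2}&\text{in Problem L with }\ha<\log2,
 \end{cases}
\end{equation}
where $\bar\ell=\max\{1,(e^{2\ha}-1)^{-1}\}$.

\begin{theorem}[Forecast bounds]\label{thm:main}
Under Assumption~\ref{ass}, in either problem, there is a family $R^*$ such that $\delta^*=\delta[R^*]$ is admissible and optimal. Almost surely, for all $t$ and $q$,
\begin{equation}\label{eq:bracket}
 R^{(-p)}_q(t)\ \le\ R^*_q(t)\ \le\ R^{(p)}_q(t).
\end{equation}
Moreover, every admissible $\delta$, with its own inventory and fills, satisfies
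\begin{equation}\label{eq:regret}
 \mathcal J(\delta^*)-\mathcal J(\delta)=\frac b\kappa\,\E\sum_\pm\int_0^T\psi\Bigl(\kappa\bigl(\delta^\pm_t-\delta^\pm[R^*](t-,Q_{t-})\bigr)\Bigr)\dd N^\pm_t .
\end{equation}
\end{theorem}

The proof is given in Sections~\ref{sec:concave} and~\ref{sec:verif}. Those sections also show that $\rho_q(t;\cdot)$ is nondecreasing and that $\delta^{\ce}$ is admissible. We first record two consequences.

\begin{corollary}[Uniform certainty equivalence]\label{cor:ce}
Suppose that there is a constant $v\ge0$ such that, for every $t$ and every coordinate $Y$ of $\log z$,
\begin{equation}\label{eq:subg}
 \E_t\bigl[e^{\pm p(Y-\E_tY)}\bigr]\le e^{p^2v/2}.
\end{equation}
Then, on each side of the book and for all $t$ and $q$,
\[
 \bigl|\delta^{\ce}(t,q)-\delta^*(t,q)\bigr|\le\frac{pv}{2\kappa},\qquad
 \mathcal J(\delta^*)-\mathcal J(\delta^{\ce})\le\frac b\kappa\,\psi\Bigl(\frac{pv}2\Bigr)\,\E[N_T],
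\]
where $N_T$ counts the fills under $\delta^{\ce}$. In Problem L, $N_T\le Q_0$.
\end{corollary}

\begin{proof}
Condition \eqref{eq:subg} says that $Z^{(p)}_t\le e^{pv/2}Z^{(0)}_t$ and $Z^{(-p)}_t\ge e^{-pv/2}Z^{(0)}_t$. By monotonicity, homogeneity and \eqref{eq:bracket}, we get $|R^*_q-R^{(0)}_q|\le pv/2$. Insert this in \eqref{eq:regret} and use $\psi(x)\le\psi(|x|)$.
\end{proof}

The second consequence describes the optimal skew around the no-signal quote. Suppose that $\lambda^\pm$ are deterministic, and let $\bar z$ be \eqref{eq:z} with $\xi=0$. A bounded function $\varphi$ on $[0,T]$ is identified with $(\varphi,\varphi,\varphi(T))$ on $S$. Define $\Pi_{t,q}$ by
\[
 \int\varphi\dd\Pi_{t,q}=\partial_s\log\rho_q(t;\bar ze^{s\varphi})\big|_{s=0}.
\]
Differentiating \eqref{eq:w} shows that $\Pi_{t,q}$ is a density on $[t,T]$ plus an atom at $T$. It is a probability measure, by monotonicity and homogeneity, and it does not depend on the signal.

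\begin{corollary}[Bounds on the signal skew]\label{cor:skew}
If $\lambda^\pm$ are deterministic, then
\[
 -\frac1p\log\int\E_t[e^{-p\xi_u}]\,\Pi_{t,q}(\mathrm du)\ \le\ R^*_q(t)-\log\rho_q(t;\bar z)\ \le\ \frac1p\log\int\E_t[e^{p\xi_u}]\,\Pi_{t,q}(\mathrm du).
\]
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:concave} below, $\log\rho_q(t;\bar zm^{1/p})-\log\rho_q(t;\bar z)\le p^{-1}\int(m-1)\dd\Pi_{t,q}$. Apply this to $m/\int m\dd\Pi_{t,q}$ with $m(u)=\E_t[e^{p\xi_u}]$, and use homogeneity and \eqref{eq:bracket}. The lower bound is symmetric.
\end{proof}

In financial terms, the marginal unit behaves as if it were traded at an independent random time with law $\Pi_{t,q}$. The optimal skew lies between the risk-averse and the risk-seeking exponential valuation of $\xi$ at that time. The linear skew $\int\E_t[\xi_u]\,\Pi_{t,q}(\mathrm du)$ lies in the same interval, so its error is at most the length of the interval.

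\begin{remark}[Ornstein--Uhlenbeck signal]\label{rem:OU}
Let $\lambda^\pm$ be constant, let $k,\nu>0$, and let
\begin{equation}\label{eq:OU}
 \dd M_t=g_t\dd t+\sigma\dd W_t,\qquad \dd g_t=-kg_t\dd t+\nu\dd W'_t,
\end{equation}
with deterministic initial values and Brownian motions of constant correlation. Take $L=\theta(M+g/k)$ and $\xi=-\theta g/k$. Then \eqref{eq:subg} holds with $v=\theta^2\nu^2/(2k^3)$, for every horizon. The forecast $Z^{(r)}_t$ is obtained from \eqref{eq:z} by replacing $\xi_u$, for $u\ge t$, with
\begin{equation}\label{eq:OUforecast}
 \xi_te^{-k(u-t)}+\tfrac12rv\bigl(1-e^{-2k(u-t)}\bigr).
\end{equation}
Suppose for instance that $p=1$ and that the predictable move $g/k$ has stationary standard deviation equal to half the base margin $b/\kappa$. Then $v=1/4$, and $\delta^{\ce}$ loses less than $0.82\%$ of that margin per fill.
\end{remark}

\section{Concavity of the continuation ratio}\label{sec:concave}

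In this section the weights are deterministic. Define
\begin{equation}\label{eq:f}
 f_q(z_t,R)=-\hb(2q-1)+z^+_t\bigl(e^{-R_q}-e^{-R_{q-1}}\bigr)+\bigl(e^{R_{q+1}}-e^{R_q}\bigr)/z^-_t,
\end{equation}
with the convention $e^{-R_0}=0$ in Problem L. This function decreases in $R_q$ and is nondecreasing in $R_{q\pm1}$. We identify a sequence $w\in\ell^1(\mathbb Z)$ with the formal series $W(x)=\sum_qw_qx^q$. The letter $K$ denotes a finite constant that may change from line to line.

\begin{lemma}[Elementary properties]\label{lem:basic}
Let $z\in\mathcal C$.
\begin{enumerate}[label=(\roman*)]
\item The ratio $\rho_q(t;z)$ is positive and homogeneous of degree one in $z$. It is jointly continuous in $(t,z)$ on each set $\{K^{-1}\le z\le K\}$ with the $L^2(S)$ topology.
\item We have $\rho_{q+1}\le\rho_q$ and $|\log\rho_q(t;\one)|\le K(1+q^2)$.
\item The functions $R_q=\log\rho_q(\cdot\,;z)$ satisfy $-\partial_tR_q=f_q(z_t,R)$ and $R_q(T)=\log z^\circ-\ha(2q-1)$.
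\end{enumerate}
\end{lemma}

\begin{proof}
In reversed time, \eqref{eq:w} is a bounded perturbation of the contraction semigroup $w_q\mapsto e^{-h\hb q^2}w_q$ on $\ell^1(\mathbb Z)$. Its solution is the convergent series obtained by iterating the variation-of-constants formula. All terms are nonnegative and homogeneous of degree $q$. Gronwall's inequality gives continuity in $z$, which proves (i). The series also gives $e^{-(\ha+\hb T)q^2}\le w(t,q;\one)\le e^{2T}$ at each inventory level.

For a step function $z$, the Lie--Trotter formula expresses $w(t,\cdot)$ as an $\ell^1$ limit of finite compositions of the maps
\begin{equation}\label{eq:trotter}
 W\mapsto e^{hz^+x}W,\qquad W\mapsto e^{h/(z^-x)}W,\qquad w_q\mapsto e^{-h\hb q^2}w_q\qquad(h>0),
\end{equation}
applied to $w(T,\cdot)$. Convolutions and pointwise products of log-concave sequences are log-concave. Hence $\rho_{q+1}\le\rho_q$ for step functions, and by continuity for all $z\in\mathcal C$. For (iii), divide \eqref{eq:w} by $w(t,q)$ and take differences in $q$.
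\end{proof}

\begin{proposition}[Two-sided concavity]\label{prop:concave}
Let $p$ be given by \eqref{eq:p}. The map $z\mapsto\rho_q(t;z)$ is nondecreasing on $\mathcal C$. Moreover, on $\mathcal C$,
\[
 m\mapsto\log\rho_q(t;m^{1/p})\ \text{ is concave},\qquad
 m\mapsto\log\rho_q(t;m^{-1/p})\ \text{ is convex}.
\]
\end{proposition}

For $p=1$ we use complex weights. Let $\mathbb H=\{\operatorname{Re}x>0\}$. For step functions with nonzero complex values, \eqref{eq:w} and \eqref{eq:trotter} remain valid. The solution $w(t,q;z)$ is holomorphic and homogeneous of degree $q$ in those values.

\begin{lemma}[Half-plane property]\label{lem:LY}
Consider Problem M, or Problem L with $\ha\ge\log2$. If $z$ is a step function with values in $\mathbb H$, then
\[
 \operatorname{Re}\Bigl(w(t,q;z)\,\overline{w(t,q-1;z)}\Bigr)\ge0\qquad\text{for all $t$ and $q$}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal S_0$ be the set of Laurent polynomials without zeros in $\mathbb H$, and let $\mathcal S$ be its closure in $\ell^1(\mathbb Z)$. Since $\ell^1(\mathbb Z)$ is a Banach algebra, $\mathcal S$ is closed under products.

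\emph{Step 1: the maps \eqref{eq:trotter} preserve $\mathcal S$.} For $\zeta\in\mathbb H$, both $1+\zeta x$ and $1+\zeta/x$ belong to $\mathcal S_0$. Hence $e^{\zeta x}$ and $e^{\zeta/x}$ belong to $\mathcal S$. As $\mathbb H$ is invariant under inversion, this settles the first two maps.

For the third, let $W\in\mathcal S_0$ and let $n$ exceed $|q|$ on the support of $w$. The Gauss--Lucas theorem, applied to the polynomial $x^nW(x)$, shows that $\sum(n+q)w_qx^q\in\mathcal S_0$. The same argument for $W(1/x)$ shows that $\sum(n-q)w_qx^q\in\mathcal S_0$. By iteration,
\[
 \sum_q\Bigl(1-\frac{q^2}{n^2}\Bigr)^{\lfloor h\hb n^2\rfloor}w_qx^q\in\mathcal S_0 .
\]
Letting $n\to\infty$, the third map sends $\mathcal S_0$ into $\mathcal S$. It is a contraction, so it preserves $\mathcal S$.

\emph{Step 2: the terminal condition belongs to $\mathcal S$.} Put $y=z^\circ x$. In Problem M, Jacobi's triple product gives
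\[
 \sum_{q\in\mathbb Z}e^{-\ha q^2}y^q=\prod_{n\ge1}\bigl(1-e^{-2n\ha}\bigr)\bigl(1+e^{-(2n-1)\ha}y\bigr)\bigl(1+e^{-(2n-1)\ha}/y\bigr).
\]
The product converges in $\ell^1$, and each factor is in $\mathcal S_0$.

In Problem L we use an argument of Hutchinson \cite{Hutchinson}. Let $\Theta_n(y)=\sum_{q=0}^ne^{-\ha q^2}y^q$ and suppose that $\ha>\log2$. For $j=0,\dots,n$,
\[
 (-1)^je^{-\ha j^2}\,\Theta_n(-e^{2\ha j})=\sum_{q=0}^n(-1)^{q-j}e^{-\ha(q-j)^2}\ge1-2e^{-\ha}>0 .
\]
Thus all $n$ zeros of $\Theta_n$ are negative, and $\Theta_n(z^\circ x)\in\mathcal S_0$. Let $n\to\infty$. The case $\ha=\log2$ follows because $\mathcal S$ is closed.

\emph{Step 3: consecutive coefficients.} Steps 1 and 2 give $w(t,\cdot\,;z)\in\mathcal S$. The claimed inequality is preserved by limits, so it suffices to prove it for $W\in\mathcal S_0$. After multiplying by a power of $x$, we may assume that $W$ is a polynomial and $q\ge1$. We may also assume $w_{q-1}\ne0$. By Gauss--Lucas, the zeros $x_i$ of $P=W^{(q-1)}$ satisfy $\operatorname{Re}x_i\le0$, and none is zero. Therefore
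\[
 q\,\frac{w_q}{w_{q-1}}=\frac{P'(0)}{P(0)}=-\sum_i\frac1{x_i}
\]
has nonnegative real part.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:concave}]
By Lemma~\ref{lem:basic}(i), it suffices to consider step functions on a fixed partition. The case $p>1$ needs a different, real-variable argument, which is given in Appendix~\ref{app:small}. Let $p=1$ and write $\rho=\rho_q(t;\cdot)$.

For positive step functions $z$ and $z'$, put $\phi(s)=\rho(z+sz')$. This function is meromorphic on $\mathbb C\setminus(-\infty,0]$, and it is positive and continuous on $[0,\infty)$. If $\operatorname{Im}s>0$, then $\zeta=-i(z+sz')$ has values in $\mathbb H$, and $\phi(s)=i\rho(\zeta)$. Lemma~\ref{lem:LY} gives $\operatorname{Im}\phi\ge0$ in the upper half-plane. This also excludes poles there, since the imaginary part takes both signs near a pole.

A nonnegative function on $[0,\infty)$ with such an extension has the form
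\[
 \phi(s)=\phi(0)+cs+\int_{(0,\infty)}\frac{s}{s+r}\,\pi(\mathrm dr)
\]
with $c\ge0$ and a positive measure $\pi$ \cite[Theorem 6.2]{SSV}. In particular $\phi$ is concave, and so
\[
 \rho(z+z')-\rho(z)=\phi(1)-\phi(0)\ge\lim_{s\to\infty}\frac{\phi(s)}s=\rho(z').
\]
Thus $\rho$ is superadditive. Being positive and homogeneous, it is nondecreasing and concave, and $\log\rho$ is concave.

The function $m\mapsto1/\rho(1/m)$ is also homogeneous of degree one. By Lemma~\ref{lem:LY}, it has nonnegative real part when $m$ has values in $\mathbb H$. The same argument shows that it is concave, so $\log\rho(1/m)$ is convex.
\end{proof}

\section{Verification and admissibility}\label{sec:verif}

We now return to random weights. We show that the two forecast families are a supersolution and a subsolution of the dynamic-programming system. We then construct a solution between them and verify that it is optimal.

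Call a family $R$ of c\`adl\`ag $(\mathcal G_t)$-adapted processes \emph{tame} if $R_q(T)=\xi_T-\ha(2q-1)$ and
\[
 |R_q(t)-\log\rho_q(t;\one)|\le\log\Xi\qquad\text{for all $t$ and $q$},
\]
for some $\mathcal G_T$-measurable $\Xi\ge1$ with all moments. By (A2), we may enlarge $\Xi$ so that it also bounds $z$, $1/z$ and $e^{|\xi|}$. Then $|f_q(z_t,R(t))|\le K_q\Xi^2$. A tame family is a \emph{supersolution}, a \emph{subsolution} or a \emph{solution} if, for every $q$, the process
\[
 R_q(t)+\int_0^tf_q(z_u,R(u))\dd u
\]
is respectively a supermartingale, a submartingale or a martingale.

\begin{lemma}[Forecasts as barriers]\label{lem:barrier}
The families $R^{(-p)}\le R^{(0)}\le R^{(p)}$ are tame. The family $R^{(p)}$ is a supersolution and $R^{(-p)}$ is a subsolution.
\end{lemma}

\begin{proof}
Let $\Xi_0=\sup_S\max\{z,1/z\}$ and $\Xi=\sup_t(\E_t[\Xi_0^p])^{1/p}$. By Doob's inequality, $\Xi$ has all moments. By Jensen's inequality,
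\[
 \Xi^{-1}\le Z^{(-p)}_t\le Z^{(0)}_t\le Z^{(p)}_t\le\Xi .
\]
Ordering and tameness follow from the monotonicity, homogeneity and continuity of $\rho_q$.

Write $Z=Z^{(p)}$ and take a partition $s=t_0<\dots<t_n=t$. Since $Z^p$ is a martingale, Proposition~\ref{prop:concave} and the conditional Jensen inequality give
\[
 R^{(p)}_q(t_j)\ge\E_{t_j}\bigl[\log\rho_q(t_j;Z_{t_{j+1}})\bigr].
\]
To justify this in infinite dimension, average $Z^p$ over dyadic intervals, apply the finite-dimensional inequality, and pass to the limit using Lemma~\ref{lem:basic}(i) and dominated convergence.

The forecast $Z_{t_{j+1}}$ agrees with $z$ at almost all times before $t_{j+1}$. Lemma~\ref{lem:basic}(iii) therefore gives, pathwise,
\[
 \log\rho_q(t_j;Z_{t_{j+1}})=R^{(p)}_q(t_{j+1})+\int_{t_j}^{t_{j+1}}f_q\bigl(z_u,\log\rho(u;Z_{t_{j+1}})\bigr)\dd u .
\]
Take $\E_s$, sum over $j$, and let the mesh tend to zero. The integrand is bounded by $K_q\Xi^2$, and it converges to $f_q(z_u,R^{(p)}(u))$ because $Z$ is right-continuous. We obtain
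\[
 R^{(p)}_q(s)\ge\E_s\Bigl[R^{(p)}_q(t)+\int_s^tf_q(z_u,R^{(p)}(u))\dd u\Bigr].
\]
For $R^{(-p)}$, convexity replaces concavity and the inequality is reversed.
\end{proof}

\begin{lemma}[A solution between the barriers]\label{lem:exist}
There is a tame solution $R^*$ with $R^{(-p)}\le R^*\le R^{(p)}$.
\end{lemma}

\begin{proof}
We use monotone iteration. Set
\[
 c_q(t)=z^+_te^{-R^{(-p)}_q(t)}+e^{R^{(p)}_q(t)}/z^-_t,\qquad D_q(t)=\exp\Bigl(-\int_0^tc_q(u)\dd u\Bigr).
\]
Between the barriers, $f_q(z_t,R)+c_q(t)R_q$ is nondecreasing in every coordinate of $R$. For a progressively measurable family $R$ between the barriers, define a c\`adl\`ag family $\mathcal TR$ by
\[
 D_q(t)(\mathcal TR)_q(t)=\E_t\Bigl[D_q(T)R_q(T)+\int_t^TD_q(u)\bigl(f_q(z_u,R(u))+c_q(u)R_q(u)\bigr)\dd u\Bigr].
\]
The map $\mathcal T$ preserves order. For $R=R^{(p)}$, integration by parts shows that
\[
 D_qR_q+\int_0^\cdot D_q\,(f_q+c_qR_q)\dd u
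\]
is a local supermartingale. It is dominated by $K_q\Xi^3$, so it is a supermartingale. Hence $\mathcal TR^{(p)}\le R^{(p)}$, and similarly $\mathcal TR^{(-p)}\ge R^{(-p)}$.

The iterates $\mathcal T^nR^{(p)}$ therefore decrease and stay above $R^{(-p)}$. Each $f_q$ involves at most three coordinates. By dominated convergence, the limit has a c\`adl\`ag modification $R^*$ with $\mathcal TR^*=R^*$. Reversing the integration by parts shows that $R^*$ is a solution.
\end{proof}

\begin{lemma}[Admissibility]\label{lem:adm}
If $R$ is tame, then $\delta[R]$ is admissible.
\end{lemma}

\begin{proof}
At inventory $q$, the sale and purchase intensities are $z^+e^{-R_q}$ and $e^{R_{q+1}}/z^-$. In Problem L, $N_T\le Q_0$. In Problem M, Lemma~\ref{lem:basic}(ii) gives
\[
 z^+e^{-R_q}\le\frac{\Xi^2}{\rho_0(t;\one)}\le K\Xi^2\quad(q\le0),\qquad
 \frac{e^{R_{q+1}}}{z^-}\le\Xi^2\rho_1(t;\one)\le K\Xi^2\quad(q\ge0).
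\]
Given $\mathcal G_T$, the number of fills that increase $|Q|$ is thus bounded by a Poisson variable with mean $2KT\Xi^2$. The number of fills that decrease $|Q|$ exceeds it by at most $|Q_0|$. Hence there is no explosion, and $N_T$ has all moments. Finally, $|\delta^\pm[R](t,q)|\le K(1+q^2+\log\Xi)$.
\end{proof}

\begin{proposition}[Verification]\label{prop:verif}
Let $R^*$ be a tame solution. Then \eqref{eq:regret} holds with $\delta^*=\delta[R^*]$, so $\delta^*$ is optimal. The tame solution is unique.
\end{proposition}

\begin{proof}
Put $F_q=-\hb q^2+z^+e^{-R^*_q}+e^{R^*_{q+1}}/z^-$, so that $F_q-F_{q-1}=f_q$. Define
\[
 h_0(t)=\E_t\int_t^TF_0(u)\dd u,\qquad h_q-h_{q-1}=R^*_q.
\]
In Problem L this gives $h_0=0$. Each process $h_q+\int_0^\cdot F_q\dd u$ is a martingale, and $h_q(T)=q\xi_T-\ha q^2$. Moreover, $\sup_{t,q}|h_q(t)|/(1+|q|^3)$ has all moments. For an admissible $\delta$, let
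\begin{equation}\label{eq:Y}
 Y_t=\theta X_t+Q_tL_t+h_{Q_t}(t)-\hb\int_0^tQ_u^2\dd u .
\end{equation}
Then $\E[Y_T]=\theta\mathcal J(\delta)$, and $\sup_t|Y_t|$ is integrable by (A2) and (A3).

By independence, $(\mathcal G_t)$-martingales remain martingales in the trader's filtration. Also, almost surely no fill occurs at a jump time of $L$, $\xi$ or any $h_q$. Let $x^\pm_t=\kappa(\delta^\pm_t-\delta^\pm[R^*](t-,Q_{t-}))$. A sale at inventory $q$ changes $Y$ by
\[
 \xi_t-\theta a+\kappa\delta^+_t-R^*_q(t)=1+x^+_t,
\]
and a purchase changes it by $1+x^-_t$. Between fills, the drift of $Y$ is
\[
 -z^+e^{-R^*_q}-e^{R^*_{q+1}}/z^-=-\sum_\pm e^{x^\pm_t}\lambda^\pm_te^{-\kappa\delta^\pm_t}\qquad\text{for almost every }t.
\]
It follows that $Y+\sum_\pm\int_0^\cdot\psi(x^\pm)\dd N^\pm$ is a local martingale. Localize, and use dominated convergence for $Y$ and monotone convergence for the integral, which is possible because $\psi\ge0$. This gives
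\begin{equation}\label{eq:value}
 \theta\mathcal J(\delta)=\E\bigl[Q_0L_0+h_{Q_0}(0)\bigr]-\E\sum_\pm\int_0^T\psi(x^\pm_t)\dd N^\pm_t .
\end{equation}
The control $\delta^*$ is admissible by Lemma~\ref{lem:adm} and has $x^\pm=0$. This proves \eqref{eq:regret}.

The same computation, started at $(t,q)$ and conditioned on $\mathcal G_t$, identifies $(qL_t+h_q(t))/\theta$ with the optimal conditional value. This determines $h$, and hence $R^*$.
\end{proof}

Theorem~\ref{thm:main} follows from Lemmas~\ref{lem:barrier}--\ref{lem:adm} and Proposition~\ref{prop:verif}.

\section{Comparison of quoting rules}\label{sec:sharp}

\subsection{Sharpness of the bounds}

The harmonic and arithmetic bounds are attained in the limit of rapidly changing weights.

\begin{proposition}[Fast weights]\label{prop:fast}
Let $z^\circ=1$ and $t_j=jT/n$. Let $(z^+,z^-)$ be constant on each interval $[t_j,t_{j+1})$, with values drawn independently from a fixed law of compact support in $(0,\infty)^2$. Let these weights generate the filtration. Then, for every $q$, uniformly in time and in the outcome,
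\[
 R^*_q(t)\longrightarrow\log\rho_q(t;\tilde z)\quad\text{as }n\to\infty,\qquad
 \tilde z=\bigl(\E[z^+],\,1/\E[1/z^-],\,1\bigr).
\]
In particular, $R^*_q-R^{(1)}_q\to0$ if only $z^+$ is random. In Problem M, $R^*_q-R^{(-1)}_q\to0$ if only $z^-$ is random.
\end{proposition}

\begin{proof}
The construction in Lemma~\ref{lem:exist} shows that $R^*(t)$ is a function of $t$ and the current draw. It is tame with a constant $\Xi$ independent of $n$. Put $r_q(t)=\E[R^*_q(t)]$. By independence and the boundedness of $f_q$, we have $R^*_q(u)=r_q(t_{j+1})+O(1/n)$ on $[t_j,t_{j+1})$. Since $f_q$ is affine in $(z^+,1/z^-)$,
\[
 r_q(t_j)=r_q(t_{j+1})+\frac Tn\,f_q\bigl(\tilde z,r(t_{j+1})\bigr)+O(n^{-2}),
\]
with constants depending on $q$. By Arzel\`a--Ascoli and a diagonal argument, every subsequence has a further subsequence along which each $r_q$ converges uniformly. The limit is a tame solution for the constant weights $\tilde z$. By uniqueness, it equals $\log\rho_q(\cdot\,;\tilde z)$.

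For the last assertions, note that after the current interval the forecasts equal the unconditional means, and use Lemma~\ref{lem:basic}(i).
\end{proof}

The constants in Corollary~\ref{cor:ce} are also sharp to leading order when $p=1$. Take Problem L with $Q_0=1$ and $\beta=0$, and let $\log z^+=\pm\sqrt v$ with equal probabilities. Then \eqref{eq:subg} holds, and as $n\to\infty$,
\[
 \kappa(\delta^*-\delta^{\ce})\longrightarrow\log\frac{e^{-\ha}+(T-t)\cosh\sqrt v}{e^{-\ha}+T-t}.
\]
Now let $\alpha\to\infty$. The right side tends to $\log\cosh\sqrt v$ for $t<T$, and the law of the fill time under $\delta^{\ce}$ converges to a law on $[0,T)$. By \eqref{eq:regret}, the loss tends to $(b/\kappa)\psi(-\log\cosh\sqrt v)$. As $v\to0$, these two limits are asymptotic to $v/2$ and $(b/\kappa)v^2/8$.

\begin{proposition}[A condition on the terminal penalty is needed]\label{prop:threshold}
In Problem L with $\beta=0$ and $\ha<\frac12\log2$, there is a bounded $\xi$ for which $R^*_2(0)>R^{(1)}_2(0)$.
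\end{proposition}

\begin{proof}
With $A=\int_0^Tz^+_u\dd u$ and $B=e^{-\ha}z^\circ$, formula \eqref{eq:wexplicit} gives
\[
 \rho_2(0;z)=\frac{A+B}2+\Bigl(e^{-2\ha}-\frac12\Bigr)\frac{B^2}{A+B}.
\]
This function is strictly convex along every segment that does not lie on a ray through the origin. Choose two distinct points $(A,B)$ with $\rho_2=1$. At their midpoint, $\rho_2<1$.

Take $\lambda^+$ constant and realize these points by two equally likely paths of $\xi$, each constant on $[0,T)$. Then set both paths to zero on $[0,\varepsilon)$, and reveal the path at time $\varepsilon$. At that time all forecasts coincide, so \eqref{eq:bracket} gives $R^*_2(\varepsilon)=O(\varepsilon)$. Since $f_2$ is bounded, $R^*_2(0)=O(\varepsilon)$. On the other hand, $R^{(1)}_2(0)$ tends to a negative limit as $\varepsilon\to0$.
\end{proof}

\subsection{Long-horizon loss of the frozen-signal rule}

Consider Problem L with $Q_0=1$, $\beta=0$ and constant $\lambda^+$, and put $C=c_0\lambda^+$. Let $\dd M_t=g_t\dd t+\sigma\dd W_t$, where $g$ is a Markov chain on $\{-\bar g,\bar g\}$ that switches at rate $k/2$. The frozen-signal rule of \cite{Yu} is
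\[
 \delta^{\mathrm{fr}}_t=\frac ab+\frac{1+\log w^{\mathrm{fr}}_t}\kappa,\qquad
 w^{\mathrm{fr}}_t=e^{A_t(T-t)-\ha}+C\,\frac{e^{A_t(T-t)}-1}{A_t},\qquad A_t=\theta g_{t-}.
\]

\begin{proposition}[Frozen signal versus forecast]\label{prop:frozen}
For all $\bar g,k>0$ there is a constant $K$, independent of $T$, such that
\[
 \mathcal J(\delta^*)-\mathcal J(\delta^{\mathrm{fr}})\ge\frac b\kappa\log T-K,\qquad
 \mathcal J(\delta^*)-\mathcal J(\delta^{\ce})\le\frac b\kappa\,\psi\Bigl(\frac{p\theta^2\bar g^2}{2k^2}\Bigr).
\]
\end{proposition}

\begin{proof}
The process $M+g/k$ is a martingale, so we may take $\xi=-\theta g/k$. Then $|\xi|\le\bar\xi:=\theta\bar g/k$. Hoeffding's lemma gives \eqref{eq:subg} with $v=\bar\xi^2$, which proves the second inequality. By \eqref{eq:value}, \eqref{eq:bracket} and \eqref{eq:wexplicit},
\[
 \theta\mathcal J(\delta^*)\ge\E[L_0]+\log(CT)-\bar\xi.
\]
The frozen rule has fill intensity $C/w^{\mathrm{fr}}_t$. Let $\tau$ be the minimum of its fill time and $T$. Then
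\[
 \theta\mathcal J(\delta^{\mathrm{fr}})\le\E[L_0]+\bar\xi+1+\E\int_0^\tau C\,\frac{\log w^{\mathrm{fr}}_t}{w^{\mathrm{fr}}_t}\dd t\le\E[L_0]+\bar\xi+1+C\,\E[\tau].
\]
When $g_{t-}=-\bar g$, we have $w^{\mathrm{fr}}_t\le1+C/(\theta\bar g)$. On every unit time interval, the conditional probability of a fill is therefore at least a positive constant independent of $T$. Hence $\E[\tau]$ is bounded in $T$.
\end{proof}

The frozen rule treats a brief adverse signal as permanent. It sells early and gives up the value of waiting for a good fill.

\section{Exponential utility}\label{sec:cara}

We finally consider Cases III and IV of \cite{Yu}, for Problem L with constant $\lambda^+=\lambda$ and the signal \eqref{eq:OU}. The trader maximizes $\E[-e^{-\gamma P}]$, where $\gamma>0$ and $P$ is the random variable inside the expectation in \eqref{eq:J}. In this section, admissible quotes are those for which $\sup_t|\delta_t|$ has all exponential moments.

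Take $L$, $\xi$ and $v$ as in Remark~\ref{rem:OU}. Let $s_L$, $s_\xi$ and $s_{L\xi}$ be the constant rates of $\langle L\rangle$, $\langle\xi\rangle$ and $\langle L,\xi\rangle$. Set
\[
 \eta=\frac{b\gamma}\kappa,\qquad
 \widehat\lambda=\lambda e^{-\theta a}(1+\eta)^{-1-1/\eta},\qquad
 \tilde\beta=\hb+\frac{\eta s_L}2,\qquad
 \Gamma=|s_{L\xi}|+\frac{s_\xi}2 .
\]
Let $\widetilde R^{(r)}$ be the plug-in families computed with $z^+=\widehat\lambda e^\xi$ and with $\tilde\beta$ in place of $\hb$.

\begin{theorem}[Forecast bounds under CARA utility]\label{thm:cara}
In this setting there is an optimal quote of the form
\[
 \delta^*(t,q)=\frac{\log(1+\eta)}{b\gamma}+\frac ab+\frac{R_q(t)-\xi_t}\kappa,
\]
where
\[
 \widetilde R^{(-p)}_q(t)-\varepsilon_q(t)\le R_q(t)\le\widetilde R^{(p)}_q(t)+\varepsilon_q(t),\qquad
 \varepsilon_q(t)=\eta\Gamma(2q-1)\min\{T-t,\,q/k\}.
\]
In particular, replacing $R_q$ with $\widetilde R^{(0)}_q$ changes the quote by at most $(pv/2+\varepsilon_q(t))/\kappa$.
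\end{theorem}

The proof is given in Appendix~\ref{app:cara}. The additional term $\varepsilon_q$ bounds the premium for the risk carried by the signal itself. It grows with the inventory, but it is bounded in the horizon and proportional to $\eta$. In the experiments of \cite{Yu}, $\eta\le5\times10^{-5}$.

\section{Conclusion}

In the quadratic-penalty models studied here, the deterministic quoting formula controls the optimal quote under a general stochastic signal. Two evaluations of the formula give a certified interval for the optimum. A third, at the mean forecast, gives a rule whose loss per fill is of fourth order in the forecast error, uniformly in the size of the problem.

The proofs use exponential fill intensities, quadratic penalties and unconstrained quotes, and they do not cover market making with hard inventory limits. For liquidation, we have shown that the harmonic and arithmetic bounds hold when $\kappa\alpha/b\ge\log2$, and that the arithmetic bound can fail when $\kappa\alpha/b<\frac12\log2$. We have not determined the exact threshold.

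\appendix

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:concave} for small terminal penalties}\label{app:small}

Consider Problem L with a positive step function $z$. A dot denotes $-\partial_t$, and all equations are read backward from $T$. Put $R_q=\log\rho_q(\cdot\,;z)$ and
\[
 \mu_0=0,\qquad\mu_q=z^+e^{-R_q},\qquad\Delta_q=\mu_q-\mu_{q-1},
\]
so that $\dot R_q=-\hb(2q-1)+\Delta_q$. For a family of functions $X_q$, define
\[
 (\D X)_q=\dot X_q+\mu_qX_q-\mu_{q-1}X_{q-1}.
\]
Induction on $q$ gives a maximum principle: if $\D X\ge0$ and $X(T)\ge0$, then $X\ge0$.

\medskip\noindent\emph{Step 1: regularity in the inventory.} For $q\ge2$, let $\omega_q=R_{q-1}-R_q$. Then $\omega_q(T)=2\ha$ and $\dot\omega_q=2\hb-\Delta_q+\Delta_{q-1}$. Also $\Delta_q=\mu_q(1-e^{-\omega_q})\le\mu_q\omega_q$. Since $\Delta_1>0$, induction gives $\omega_q>0$ and $\Delta_q>0$. Define
\[
 n_1=1,\qquad n_q=\frac{\mu_q}{\Delta_q}=\frac1{1-e^{-\omega_q}}>1,\qquad\ell_q=n_q-n_{q-1}\qquad(q\ge2).
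\]
We claim that
\begin{equation}\label{eq:ell}
 -1\le\ell_q\le\bar\ell .
\end{equation}
Note that $\Delta_q=\mu_{q-1}/(n_q-1)$ and $\Delta_{q-1}=\mu_{q-1}/n_{q-1}$. Put $c_q=\mu_{q-1}n_q/n_{q-1}$ for $q\ge2$, and read terms containing $c_1$ as zero. Then
\begin{align}
 \dot n_q&=c_q(1-\ell_q)-2\hb n_q(n_q-1),\label{eq:ndot}\\
 \dot\ell_q&=c_q(1-\ell_q)-c_{q-1}(1-\ell_{q-1})-2\hb\ell_q(n_q+n_{q-1}-1).\notag
\end{align}
At time $T$ we have $\ell_2=(e^{2\ha}-1)^{-1}$ and $\ell_q=0$ for $q\ge3$.

The backward derivative of $(\ell_q-1)_+$ is almost everywhere at most $-c_q(\ell_q-1)_++c_{q-1}(\ell_{q-1}-1)_+$. These terms telescope, so $\sum_{j=2}^q(\ell_j-1)_+$ never exceeds its terminal value $\bar\ell-1$. This proves the upper bound.

For the lower bound, $\ell_2>0$. Let $q\ge3$, assume $\ell_{q-1}\ge-1$, and abbreviate
\begin{equation}\label{eq:abbr}
 \mu=\mu_{q-1},\quad n=n_q,\quad n'=n_{q-1},\quad n''=n_{q-2},\quad\ell=\ell_q,\quad\ell'=\ell_{q-1}.
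\end{equation}
Then $c_{q-1}=\mu(n'-1)/n''$. Since $n''\le n'+1$, we have $(1-\ell')/n''=1-(n'-1)/n''\le2/(n'+1)$. At a time when $\ell=-1$, we have $n=n'-1$, and both one-sided derivatives satisfy
\[
 \dot\ell\ge\mu(n'-1)\Bigl(\frac2{n'}-\frac2{n'+1}\Bigr)>0 .
\]
Thus $\ell$ cannot reach $-1$, and \eqref{eq:ell} is proved.

\medskip\noindent\emph{Step 2: first and second variations.} Let $\varphi=(\varphi^+,\varphi^\circ)$ be a real step function. Let $u_q=u_q[\varphi]$ and $y_q$ be the first and second derivatives of $\log\rho_q(\cdot\,;ze^{s\varphi})$ at $s=0$. Differentiating the equation for $R_q$ gives
\[
 (\D u)_q=\Delta_q\varphi^+,\qquad u_q(T)=\varphi^\circ .
\]
By the maximum principle, $\rho_q$ is nondecreasing in $z$. Put
\[
 e_q=\varphi^+-u_q,\qquad d_q=u_q-u_{q-1}\ \ (d_1=0),\qquad V_q=u_q[\varphi^2]-u_q^2 .
\]
The functions $y$, $d$ and $V$ vanish at $T$. Using $\dot u_q=\Delta_qe_q-\mu_{q-1}d_q$ and $e_{q-1}=e_q+d_q$, we find
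\begin{equation}\label{eq:yV}
\begin{aligned}
 (\D y)_q&=\mu_qe_q^2-\mu_{q-1}e_{q-1}^2=\Delta_qe_q^2-\mu_{q-1}(2e_qd_q+d_q^2),\\
 (\D V)_q&=\Delta_qe_q^2+\mu_{q-1}d_q^2 .
\end{aligned}
\end{equation}
We shall prove that $|y_q|\le pV_q$. The only difficulty is the cross term $e_qd_q$.

\medskip\noindent\emph{Step 3: control of the cross term.} Let $\chi_1=0$ and $\chi_q=n_{q-1}(n_q-1)$ for $q\ge2$. Fix $q\ge2$, use \eqref{eq:abbr}, and write $e=e_q$, $d=d_q$ and $d'=d_{q-1}$. For $q=2$ we have $n'=1$, and we set $n''=1$ and $\ell'=0$. From \eqref{eq:ndot} and the equation for $u$,
\begin{align*}
 \dot\chi_q&\le\mu\Bigl[n(1-\ell)+\frac{(n-1)(n'-1)(1-\ell')}{n''}\Bigr],\\
 2\chi_qd\,\dot d&=\mu\bigl[2(1-\ell)ed-2(n-1)(n'+1)d^2+2(n-1)(n'-1)dd'\bigr],\\
 \mu_q\chi_qd^2-\mu\chi_{q-1}d'^2&=\mu\bigl[nn'd^2-n''(n'-1)d'^2\bigr].
\end{align*}
Multiply the first line by $d^2$ and add the three lines. The terms containing $d'$ sum to at most $\mu(n-1)^2(n'-1)d^2/n''$. Using $n=n'+\ell$ and $n'=n''+\ell'$, we obtain
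\[
 (\D(\chi d^2))_q\le\mu\bigl[2(1-\ell)ed-(n-1)d^2+Bd^2\bigr],\qquad
 B=2(1-\ell)+\frac{(n-1)\ell(\ell'-1)}{n''}.
\]
By \eqref{eq:ell}, $(n-1)/n''\le2\bar\ell$ and $\ell(\ell'-1)\le2\bar\ell^2$. Hence $B\le8\bar\ell^3$. Moreover,
\[
 2|(1-\ell)ed|\le\frac{n-1}2d^2+\frac{8\bar\ell^2}{n-1}e^2 .
\]
Since $\mu/(n-1)=\Delta_q$, it follows that
\begin{equation}\label{eq:hardy}
 (\D(\chi d^2))_q+\tfrac12\mu(n-1)d^2\le8\bar\ell^3(\D V)_q .
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.} Let $r=4\bar\ell^{\,3/2}$. By \eqref{eq:yV} and \eqref{eq:hardy},
\[
 |(\D y)_q|\le(\D V)_q+r\Delta_qe^2+\frac{\mu(n-1)}rd^2
 \le\Bigl(1+r+\frac{16\bar\ell^3}r\Bigr)(\D V)_q-\frac2r(\D(\chi d^2))_q .
\]
The coefficient in parentheses equals $p$. The resulting inequality also holds for $q=1$, where $\D y=\D V\ge0$. The maximum principle, applied to $pV\pm y-(2/r)\chi d^2$, gives
\[
 |y_q|\le pV_q\le p\,u_q[\varphi^2].
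\]
Finally, consider the line $m=z^{\pm p}(1\pm sp\varphi)$. Along it,
\[
 \log m^{\pm1/p}=\log z+s\varphi\mp\tfrac12ps^2\varphi^2+O(s^3).
\]
The second derivative of $\log\rho_q(t;m^{\pm1/p})$ at $s=0$ is therefore $y_q\mp p\,u_q[\varphi^2]$. It is nonpositive for the upper sign and nonnegative for the lower sign. Since $z$ and $\varphi$ are arbitrary, this proves the proposition. \qed

\subsection{Proof of Theorem~\ref{thm:cara}}\label{app:cara}

Let $\mathcal L=\partial_t-kx\partial_x+\frac12s_\xi\partial_{xx}$, and let a prime denote $\partial_x$. For $\epsilon\in\{0,\eta\}$, consider the system with $h_0=0$ and, for $q\ge1$,
\begin{equation}\label{eq:cara}
 \mathcal Lh_q-\tilde\beta q^2-\epsilon\bigl(qs_{L\xi}+\tfrac12s_\xi h_q'\bigr)h_q'+\widehat\lambda e^{x-h_q+h_{q-1}}=0,\qquad h_q(T,x)=qx-\ha q^2 .
\end{equation}

\medskip\noindent\emph{Step 1: existence.} Suppose that $h_{q-1}$ is a classical solution of linear growth. For $K$ large and then $K'$ large, the functions
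\[
 qe^{-k(T-t)}x-K(1+T-t)\qquad\text{and}\qquad K\sqrt{1+x^2}+K'(T-t)
\]
are an ordered subsolution and supersolution of the $q$-th equation. For the second one, $K$ is chosen so that the exponent in \eqref{eq:cara} is nonpositive. When $\epsilon>0$, the substitution $e^{-\epsilon h_q}$ removes the quadratic gradient term.

On a bounded interval, a semilinear parabolic equation with a locally Lipschitz reaction term has a classical solution between any ordered subsolution and supersolution \cite[Chapter 2]{Pao}. Apply this on $[-n,n]$ with lateral data $qe^{-k(T-t)}x-\ha q^2$. Local Schauder estimates allow us to pass to the limit along a subsequence as $n\to\infty$. This gives a classical solution of linear growth. Write $h$ for the solution with $\epsilon=\eta$ and $\tilde h$ for the one with $\epsilon=0$.

\medskip\noindent\emph{Step 2: verification.} Put $R_q=h_q-h_{q-1}$, and define $Y$ by \eqref{eq:Y} with $h_q(t,\xi_t)$. At inventory $q\ge1$ and $\xi_t=x$, the drift of $-e^{-\eta Y}$ is $\eta e^{-\eta Y}$ times
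\[
 \mathcal Lh_q-\hb q^2-\frac\eta2\bigl(q^2s_L+2qs_{L\xi}h_q'+s_\xi h_q'^2\bigr)
 +\frac{\lambda e^{-\kappa\delta}}\eta\Bigl(1-e^{-\eta(\kappa\delta-\theta a+x-R_q)}\Bigr).
\]
The last term has maximum $\widehat\lambda e^{x-R_q}$, attained at the quote stated in the theorem. That quote is admissible because $R_q$ has linear growth. By \eqref{eq:cara}, the drift is nonpositive, and it vanishes at this quote. Since $\sup_t|Y_t|$ has all exponential moments, the quote is optimal, and $(qL_t+h_q)/\theta$ is the certainty equivalent of the remaining problem.

In the same way, $\tilde h$ gives the value of the risk-neutral problem with $z^+=\widehat\lambda e^\xi$ and penalty $\tilde\beta$. Theorem~\ref{thm:main} thus yields
\begin{equation}\label{eq:aux}
 \widetilde R^{(-p)}_q\le\tilde h_q-\tilde h_{q-1}\le\widetilde R^{(p)}_q .
\end{equation}

Raise the current value of $\xi$ by $x_0>0$, keeping $L$, the noise and the quotes fixed. The fills do not change, and $\theta P$ increases by an amount in $[0,qx_0]$. Hence
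\[
 0\le h_q'\le q,\qquad0\le\tilde h_q'\le q.
\]
Below we use the maximum principle for functions of linear growth, by induction on the inventory level. In each case the drift is $-kx$ plus a bounded function. The reaction term decreases in the unknown and increases in the unknown of the previous level.

\medskip\noindent\emph{Step 3: the bound with $q/k$.} Fix $q$ and let $x_0=\eta\Gamma q/k$. For $j\le q$, put $H^\pm_j(t,x)=\tilde h_j(t,x\mp x_0)\pm jx_0$. These functions have the terminal values in \eqref{eq:cara}. Substituting them in the left side of \eqref{eq:cara} with $\epsilon=\eta$ gives
\[
 \Bigl[\mp kx_0-\eta\bigl(js_{L\xi}+\tfrac12s_\xi(H^\pm_j)'\bigr)\Bigr](H^\pm_j)'.
\]
This is nonpositive for $H^+$ and nonnegative for $H^-$. Therefore $H^-_q\le h_q\le H^+_q$, which implies $|h_q-\tilde h_q|\le\eta\Gamma q^2/k$. Use this at levels $q$ and $q-1$. Since $q^2+(q-1)^2\le q(2q-1)$, \eqref{eq:aux} gives the claim with $q/k$ in place of the minimum.

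\medskip\noindent\emph{Step 4: the bound with $T-t$.} Taking differences in \eqref{eq:cara} gives
\begin{equation}\label{eq:caraR}
 \mathcal LR_q-\tilde\beta(2q-1)+\widehat\lambda e^x\bigl(e^{-R_q}-e^{-R_{q-1}}\bigr)-\eta\bigl(B_qR_q'+s_{L\xi}h_{q-1}'\bigr)=0,
\end{equation}
where $B_q=qs_{L\xi}+\frac12s_\xi(h_q'+h_{q-1}')$. We treat $B_q$ and $h_{q-1}'$ as given coefficients. They satisfy
\[
 |B_q|+|s_{L\xi}h_{q-1}'|\le(2q-1)\Gamma.
\]

By \eqref{eq:OUforecast}, $\widetilde R^{(\pm p)}_q$ are smooth functions of $(t,\xi_t)$. Their $x$-derivatives lie in $[0,1]$, by monotonicity and homogeneity of $\rho_q$. By Lemma~\ref{lem:barrier} and It\^o's formula, they are a classical supersolution and subsolution of \eqref{eq:caraR} without its last term.

Now shift them to $\widetilde R^{(\pm p)}_q\pm\eta\Gamma(2q-1)(T-t)$. The time derivative of the shift absorbs the last term of \eqref{eq:caraR}. The size of the shift increases with $q$, and $e^{-\widetilde R^{(\pm p)}_q}\ge e^{-\widetilde R^{(\pm p)}_{q-1}}$ by Lemma~\ref{lem:basic}(ii). The upward shift therefore lowers the exponential term, and the downward shift raises it. The shifted families are thus a supersolution and a subsolution of \eqref{eq:caraR}, with the same terminal values as $R$. The maximum principle gives the claim with $T-t$ in place of the minimum, which completes the proof. \qed

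\end{document}
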